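# Nonparametric lag selection: the optimal rate can depend on the bounds of the design density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geometrically strongly mixing time series is observed at $n$ time points. On a cube, its regression function has Hölder smoothness $k$ and depends on at most $s$ of a fixed number $d\ge 2s$ of candidate lags. The response has a bounded conditional second moment. The density of the lag vector is unknown and need not be smooth, and the ratio of its supremum to its infimum is at most $M$. We ask how small the $L_2$ effects of the active lags can be if these lags are still to be identified. Suppose that $k\le1$ or $s\le 4k+4$, and that the other constants of the model are not too small. For all sufficiently large $M$ the answer is $n^{-r}$, up to logarithms, with $r=\min\{2k/(4k+s),\,4k/(4k+3s)\}$. If also $s>4k$, a strictly larger exponent is attained when $M<1+\sqrt2$. Thus the value of the density bound changes the power of $n$. For $1<M<1+\sqrt2$ the optimal exponent is $\min\{2k/(4k+s),\,4k/(4k+3s-2)\}$, provided that $k\le 1$ or $s\le4k+2$. The lower bounds hold both for random samples and for a univariate series regressed on its own past.

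*Key words and phrases:* Lag selection, nonnested models, minimax rates, rough design, strong mixing.

## 1. Introduction

Let $(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary with values in $\mathbb R^d\times\mathbb R$. We study $\theta(x)=E(Y_0\mid X_0=x)$ on $C=[0,1]^d$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(C)$ under Lebesgue measure. The effect of the $j$-th coordinate and the set of active coordinates are
$$e_j(\theta)=\Big\|\theta-\int_0^1\theta\,dx_j\Big\|,\qquad S=\{j:e_j(\theta)>0\}.$$
Suppose that $\#S\le s$ and that $e_j(\theta)\ge\varepsilon$ for $j\in S$. How fast may $\varepsilon$ decrease if $S$ is to be recovered from $n$ observations?

*Example 1 (Univariate series).* Let $Y_i=Z_i$ and $X_i=(Z_{i-1},\dots,Z_{i-d})$ for a real stationary series $\{Z_i\}$. Then $S$ is the set of lags that enter the autoregression function on $C$.

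*Example 2 (Random sample).* For independent pairs the problem is one of variable selection, with predictors that may depend on each other.

Truong (1994) showed that local polynomials attain the rates of Stone (1982) for mixing series. A feature of that result is that the density of $X_0$ need only be bounded above and below. The third open question in that paper asks how criteria such as the final prediction error of Akaike (1969) should be developed to select a subset of lags nonparametrically. We treat the minimax form of this question, with the same kind of assumption on the density.

Consistent lag selection for a fixed process was studied by Cheng and Tong (1992), Tjøstheim and Auestad (1994), Yao and Tong (1994) and Tschernig and Yang (2000). Lavergne and Vuong (1996) compared nonnested sets of regressors. These papers do not determine the smallest identifiable effect. The benchmark for that is the signal detection rate $n^{-2k/(4k+s)}$; see Ingster and Suslina (2003). Comminges and Dalalyan (2012, 2013) gave minimax results for selection and testing when the design density is known. Lundborg *et al.* (2024) attained the detection rate for nested hypotheses under further regularity conditions. Dobriban *et al.* (2026) and Aronow and Lopatto (2026) recently studied the effect of a rough unknown density on the estimation of a constant error variance.

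We show that the choice between *nonnested* lag sets has a rate of its own, $n^{-4k/(4k+3s)}$. This rate is optimal when $d\ge2s$, $s>4k$ and $\sup f/\inf f$ is allowed to be a large constant, where $f$ is the density of $X_0$ on $C$. It can be beaten by a power of $n$ when the ratio is below $1+\sqrt2$. Both statements are proved for $k\le1$ or $s\le4k+4$, and for all $k$ and $s>4k$ if the whole signal is weak. In the theorems of Stone and Truong, by contrast, the density bounds affect only constants. We know of no earlier regression problem in which the minimax exponent has been shown to change between two finite values of this ratio.

Section 2 defines two selectors and Section 3 states the results. Section 4 discusses the methods and what remains open. The proofs are in Section 5.

## 2. Nonparametric selectors

Fix $\varepsilon=\varepsilon_n\in(0,1]$ and set $\ell=\log n$ and $N=n/(12\lceil\ell^2\rceil)$.

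The data are first prepared as follows. Keep every $\lceil\ell^2\rceil$-th observation. Truncate $Y_i$ to $[-n,n]$ and round it to a multiple of $1/n$. Divide $C$ into cubes of side $1/\lceil n^{1/\min(k,1)}\rceil$, and replace each $X_i\in C$ by a uniform random point of its cube. Form six consecutive batches whose sizes are independent Poisson variables with mean $N$, and discard the observations with $X_i\notin C$. If the data run out, select $\emptyset$.

A *candidate* is a subset of $\{1,\dots,d\}$ with at most $s$ elements. For distinct candidates $A$ and $B$, put $W=A\cap B$ and $q=\#W\le s-1$. Set
$$\delta=\varepsilon^{1/k}/\ell,\qquad h=\delta/\ell .$$
If $k\le1$ or $q=0$, set $b=h$ and $\hat g=0$. Otherwise set
$$H=\max\{\delta,(\ell^2/N)^{1/q}\},\qquad b=h(\delta/H)^{k-1}.$$
All these lengths are then rounded down to powers of $1/2$.

In the second case $\hat g$ is a pilot estimate computed from batch 3. On each dyadic cube of side $H$ in $[0,1]^W$, it is the least squares polynomial in $x_W$ of degree less than $k$. Let $G$ be the Gram matrix of the monomials, rescaled to that cube, divided by $NH^q$. The fit is replaced by zero unless the eigenvalues of $G$ lie in $[1/c_0,c_0]$, where $c_0$ is a large constant.

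A *$B$-cell* is a subset of $C$ obtained by confining each coordinate in $B$ to a dyadic interval of length $h$. We use two notions of a match $x\approx x'$.

* *Partial matching:* for each $j\in W$, $x_j$ and $x_j'$ lie in the same dyadic interval of length $b$.
* *Full matching:* in addition, for each $j\in A\setminus W$, they lie in the same dyadic interval of length $h$.

Let $v$ be the volume of an equivalence class of $\approx$, and put $\tilde Y_i=Y_i-\hat g(X_i)$. With $i$ running over batch 1 and $l$ over batch 2, define
$$D_{A,B}(x)=\frac1{N^2h^{\#B}v}\sum_{i,l}1\{X_i\text{ lies in the $B$-cell of }x\}\,1\{X_i\approx X_l\}\,(\tilde Y_i-\tilde Y_l).$$
Compute $D'_{A,B}$ in the same way from batches 4–6, and set $R(A,B)=\langle D_{A,B},D'_{A,B}\rangle$. This measures the evidence that $B$ supplies against $A$. For a small constant $c_1>0$, say that $A$ *beats* $B$ if
$$R(A,B)+c_1\varepsilon^2\,\#A<R(B,A)+c_1\varepsilon^2\,\#B .$$
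The selector $\hat S$ is the candidate that beats all the others, or $\emptyset$ if there is none.

## 3. Optimal rates of selection

The numbers $k>0$, $1\le s\le d$, $L\ge1$ and $M\ge1$ are fixed. The first condition describes the regression function.

**Condition 1.** On $C$, the derivatives of $\theta$ of order at most $\lceil k\rceil-1$ are bounded by $L$. Those of order $\lceil k\rceil-1$ are Hölder continuous with exponent $k-\lceil k\rceil+1$ and constant $L$. Moreover $\#S\le s$, and $e_j(\theta)\ge\varepsilon$ for $j\in S$.

No continuity is required of the design density.

**Condition 2.** $P(X_0\in C)\ge1/L$, and on $C$ the law of $X_0$ has a density $f$ with $\sup_Cf\le M\inf_Cf$.

The errors may be heteroscedastic and serially dependent.

**Condition 3.** $E(Y_0^2\mid X_0=x)\le L$ for $x\in C$.

**Condition 4.** The strong mixing coefficients of $\{(X_i,Y_i)\}$ satisfy $\alpha(u)\le Le^{-u/L}$.

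Let $\mathcal P(\varepsilon,M)$ be the class of series satisfying Conditions 1–4. Its *weak-signal subclass* consists of those with $\|\theta-\int_C\theta\|\le\varepsilon\sqrt{\log n}$. A selector is *consistent* if $P(\hat S\ne S)\to0$ uniformly over the class in question. Set
$$r_0=\frac{2k}{4k+s},\qquad r_1=\frac{4k}{4k+3s-2},\qquad r_2=\frac{4k}{4k+3s}.$$
For $k\le1$ put $r_1'=r_1$ and $r_2'=r_2$. For $k>1$ put
$$r_1'=\frac{2k(k+1)}{2k(s+1)+s},\qquad r_2'=\frac{2k(k+1)}{2k(s+1)+s+2}.$$

**Theorem 3.1.** *There are constants $c,c_0,c_1$ such that the following selectors are consistent over $\mathcal P(\varepsilon_n,M)$ whenever $n^{-r}(\log n)^c\le\varepsilon_n\le1$:*

1. *for every $M$, the selector with full matching, with $r=\min(r_0,r_2,r_2')$;*
2. *for $M<1+\sqrt2$, the selector with partial matching, with $r=\min(r_0,r_1,r_1')$.*

*Over the weak-signal subclass the primed exponents may be omitted, if one takes $b=h$ and $\hat g=0$ throughout.*

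**Theorem 3.2.** *There are finite constants $L_0(d)$ and $M^*(s)$ with the following property. Let $L\ge L_0(d)$ and $\varepsilon_n=o(n^{-r})$, where either*

1. *$M>1$ and $r=\min(r_0,r_1)$, or*
2. *$M\ge M^*(s)$, $d\ge2s$ and $r=\min(r_0,r_2)$.*

*Then every sequence of selectors, randomized or not, satisfies*
$$\liminf_n\ \sup_{\mathcal P(\varepsilon_n,M)}P(\hat S\ne S)\ge1/2 .$$
*This remains true if the supremum is restricted to weak-signal series of the form in Example 1, or to those of the form in Example 2.*

Let $r(M)$ be the supremum of the numbers $r>0$ for which a consistent selector exists with $\varepsilon_n=n^{-r}$.

**Theorem 3.3.** *Let $d\ge2s$ and $L\ge L_0(d)$, and suppose that $k\le1$ or $s\le4k+4$.*

1. *If $M\ge M^*(s)$, then $r(M)=r_0$ for $s\le4k$, and $r(M)=r_2<r_0$ for $s>4k$.*
2. *If $s>4k$ and $M<1+\sqrt2$, then $r(M)>r_2$. Hence $r(\cdot)$ is not constant on $(1,\infty)$.*
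3. *If $1<M<1+\sqrt2$, and if $k\le1$ or $s\le4k+2$, then $r(M)=\min(r_0,r_1)$.*

*For the weak-signal subclass, all three statements hold without the requirements "$k\le1$ or $s\le4k+4$" and "$k\le1$ or $s\le4k+2$".*

For example, take a Lipschitz function of at most five out of twelve lags. The optimal exponent is $2/9$ when $M=2$ and $4/19$ when $M$ is large. Both exceed Stone's exponent $1/7$ for estimating a Lipschitz function of five variables.

## 4. Discussions

A counting argument explains the exponents. An effect of size $\varepsilon$ can oscillate on the scale $h\approx\varepsilon^{1/k}$. When $nh^s$ is small, there are about $n(nh^s)^{j-1}$ groups of $j$ observations joined by shared cells, and each carries information of order $\varepsilon^4$. Groups of two give $r_0$, and groups of four give $r_2$.

If the density is fairly flat, pairs tell two disjoint lag sets apart. For large $M$, the dependence between the lags can be arranged so that typical groups of two and three have the same law whichever set is active. This construction, in Lemmas 5.7 and 5.8, is the main new step.

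The lower bounds use two-valued responses with conditional variance $4-\theta^2$. Higher moments, or smoothness of order $k$ of the conditional variance, therefore do not improve the rates. The lower bounds do not cover errors whose variance is known to be exactly constant. As in Truong (1994), the conditions on $\theta$ and $f$ are local, and our univariate examples also visit the complement of $C$.

Several ingredients come from earlier work.

* Products of two matched differences are the basis of the significance tests of Fan and Li (1996) and Lavergne and Vuong (2000).
* The combination of a coarse polynomial fit with very close matches follows the two-scale idea of Dobriban *et al.* (2026).
* Joint perturbations of the design and the regression function appear in Robins *et al.* (2009).
* Moment matching on clusters of design points appears in Shen *et al.* (2020).
* The bound involving $r_1$ is a regression analogue of the third-order moment matching that Canonne *et al.* (2018) used for conditional independence.

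The following questions remain open.

1. How does $r(M)$ behave between $1+\sqrt2$ and $M^*(s)$? Our $M^*(s)$ is large and has not been optimized. Is there a range in which groups of three determine the rate?
2. For $k>1$, $s>4k+4$ and large $M$, we obtain only $r_2'\le r(M)\le r_2$ on the full class. What is the exact value?
3. The selectors use $k$, $\varepsilon$ and the constants of the class, and they discard data. To what extent can an automatic criterion attain the same rates?

## 5. Proofs

The letter $K$ denotes constants depending only on $k,s,d,L,M$. All remainder terms are uniform over the class.

**Lemma 5.1.** *With an error $o(1)$ in total variation, the six batches are independent Poisson samples from a law with the following properties on $C$. The density satisfies $f_-\le f\le Mf_-$ with $1/(LM)\le f_-\le1$. Also $E(Y^2\mid X)\le K$, and $\theta^*=E(Y\mid X=\cdot)$ satisfies $|\theta^*-\theta|\le K/n$.*

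*Proof.* We use the finite-valued form of the coupling argument of Bradley (1983). For the $i$-th retained observation, let $\omega_i$ record the small cube and the rounded response, or the fact that $X_i\notin C$. It takes at most $n^K$ values.

Split any event according to the value of $\omega_i$ and apply Condition 4 to each part. This shows that the law of $(\omega_1,\dots,\omega_i)$ is within $n^K\alpha(\lceil\ell^2\rceil)$ of the product of the laws of $(\omega_1,\dots,\omega_{i-1})$ and $\omega_i$. The sum of these errors over $i\le n$ is $o(1)$. The data run out with probability $o(1)$.

Averaging $f$ over small cubes preserves its bounds. Truncation, rounding and relocation each change the conditional mean by $O(1/n)$. □

Let $\Pi_A$ denote Lebesgue averaging over $A$-cells, and let $\Pi$ denote averaging over the classes of $\approx$. Both are orthogonal projections.

**Lemma 5.2.** *Let $t$ depend only on $x_A$ and have the smoothness of Condition 1, with constant $2L$. Then $\|t-\Pi_At\|\le K(\delta^k+\|t\|/\ell)$.*

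*Proof.* On each dyadic cube of side $\delta$ in $[0,1]^A$, the function $t$ is within $K\delta^k$ of a Taylor polynomial $P$. By equivalence of norms on polynomials, the $L_2$ norm of $P-\Pi_AP$ on that cube is at most $Kh/\delta$ times that of $P$. Sum the squares over the cubes. □

From now until the end of Section 5.1, we compare the true set $S$ with a candidate $B\ne S$, so that $W=S\cap B$. Let $g$ be the Lebesgue average of $\theta$ over the coordinates outside $W$, and put
$$\Delta=\theta-g,\qquad a=\|\Delta\|.$$
If $S\subset B$ then $a=0$. Otherwise $a\ge e_j(\theta)\ge\varepsilon$ for any $j\in S\setminus B$.

**Lemma 5.3.** *If $c_0$ is large enough, then $\sup_xE\hat g(x)^2\le K$ and $\operatorname{Var}\langle\hat g,t\rangle\le K\|t\|^2/N$ for $t\in L_2(C)$. For either kind of matching,*
$$\|(I-\Pi)(g-E\hat g)\|=o(a+\varepsilon).\tag{5.1}$$

*Proof.* Suppose first that $\hat g=0$. If $q=0$, then $g$ is constant. If $k\le1$, the oscillation of $g$ on a class is $O(h^k)=o(\varepsilon)$. In the weak-signal case, apply Lemma 5.2 to $g-\int_C g$, whose norm is at most $\varepsilon\sqrt\ell$.

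Now suppose that a pilot is fitted. Fix a cube $Q$ of side $H$, and let $p(x)$ be its vector of rescaled monomials. For large $c_0$ the eigenvalues of $EG$ lie in $[2/c_0,c_0/2]$. By Bernstein's inequality, the fit is replaced by zero with probability at most $K\exp(-NH^q/K)$. This is $o(1/n)$, because $NH^q\ge2^{-q}\ell^2$.

Put $w=(NH^q)^{-1}\sum p(X_i)Y_i$, the sum being over the observations that fall in $Q$, and put $\beta=(EG)^{-1}Ew$. The vector $\beta$ is bounded. When the fit is retained, its coefficient vector satisfies $\hat\beta-\beta=G^{-1}(w-G\beta)$. The vector $w-G\beta$ has mean zero and second moment at most $K/(NH^q)$. Hence $E|\hat\beta-\beta|^2\le K/(NH^q)$. The fits on different cubes are independent, so the first two assertions follow from the Cauchy–Schwarz inequality.

Let $P_Q$ be a Taylor polynomial of $g$ on $Q$, and let $a_Q^2$ be the average of $\Delta^2$ over $\{x_W\in Q\}$. Given the design, and when the fit is retained, the conditional mean of $\hat g-P_Q$ has coefficient vector
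$$G^{-1}(NH^q)^{-1}\sum p(X_i)(\theta^*-P_Q)(X_i).$$
Thus $E\hat g-P_Q$ is a polynomial bounded on $Q$ by $K(H^k+a_Q+1/n)$. Its gradient is at most $K/H$ times this bound. Also $|\nabla(g-P_Q)|\le KH^{k-1}$. The left side of (5.1) is therefore at most
$$K\{bH^{k-1}+(b/H)(a+1/n)\}.$$
Finally, $bH^{k-1}\le Kh\delta^{k-1}=o(\varepsilon)$ and $b/H\le K/\ell$. □

For a given matching relation, define
$$\mathcal Lt(x)=\frac{f(x)}v\int_{x'\approx x}\{t(x)-t(x')\}f(x')\,dx' .$$
This operator is self-adjoint, and
$$\langle t,\mathcal Lt\rangle=\frac1{2v}\iint_{x\approx x'}\{t(x)-t(x')\}^2f(x)f(x')\,dx\,dx'.$$
Consequently
$$f_-^2(I-\Pi)\le\mathcal L\le M^2f_-^2(I-\Pi).\tag{5.2}$$

**Lemma 5.4.** *Let $\varepsilon$ be as in Theorem 3.1, with $c$ large. Let $(A,A')$ be $(S,B)$ or $(B,S)$, and let $\mathcal L$ correspond to the matching used in $D_{A,A'}$. Then*
$$R(A,A')=\|\Pi_{A'}\mathcal L\Delta\|^2+o_p(a^2+\varepsilon^2).$$

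*Proof.* Write $D=D_{A,A'}$. We have $E(D\mid\hat g)=\Pi_{A'}\mathcal L(\theta^*-\hat g)$. By (5.1) and (5.2),
$$\|ED-\Pi_{A'}\mathcal L\Delta\|=o(a+\varepsilon).\tag{5.3}$$

Let $t$ be constant on $A'$-cells. Then $N^2v\langle D,t\rangle$ is the sum of $\kappa=t(X_i)1\{X_i\approx X_l\}(\tilde Y_i-\tilde Y_l)$ over two independent Poisson samples. Given $\hat g$, its variance is
$$N^3\!\int\Big(\int\kappa\,dP_2\Big)^2dP_1+N^3\!\int\Big(\int\kappa\,dP_1\Big)^2dP_2+N^2\!\iint\kappa^2\,dP_1dP_2,$$
where $P_1$ and $P_2$ are the laws of the two arguments. By Lemma 5.3, the last integral has expectation at most $Kv\|t\|^2$. By the Cauchy–Schwarz inequality, each of the first two integrals is at most $Kv$ times the last. Moreover
$$\operatorname{Var}E(\langle D,t\rangle\mid\hat g)=\operatorname{Var}\langle\hat g,\mathcal Lt\rangle\le K\|t\|^2/N .$$
So the covariance operator $\Sigma$ of $D$ has rank at most $h^{-s}$ and norm at most $K\tau$, where $\tau=N^{-1}+N^{-2}v^{-1}$. Since $D'$ is an independent copy of $D$,
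$$ER=\|ED\|^2,\qquad \operatorname{Var}R=\operatorname{tr}\Sigma^2+2\langle ED,\Sigma\,ED\rangle\le K\{h^{-s}\tau^2+\tau(a+\varepsilon)^2\}.$$
In view of (5.3), it suffices to show that $h^{-s}\tau^2=o(\varepsilon^4)$, that is,
$$N^2h^s\varepsilon^4\to\infty\qquad\text{and}\qquad N^4h^sv^2\varepsilon^4\to\infty.\tag{5.4}$$

Put $\iota=1$ for full matching and $\iota=0$ for partial matching. If $b=h$, then $v\ge h^{s-1+\iota}$. Otherwise $k>1$ and $b^q\ge\ell^{-K}n^{k-1}\varepsilon^q$, so that $v\ge\ell^{-K}n^{k-1}\varepsilon^{s-1+\iota/k}$. Each expression in (5.4) is thus at least $\ell^{-K}$ times one of
$$n^2\varepsilon^{4+s/k},\qquad n^4\varepsilon^{4+(3s-2+2\iota)/k},\qquad n^{2k+2}\varepsilon^{2s+2+(s+2\iota)/k}.$$
These are positive powers of $\varepsilon n^{r_0}$, $\varepsilon n^{r_{1+\iota}}$ and $\varepsilon n^{r'_{1+\iota}}$, respectively. The third arises only when a pilot is fitted. Hence (5.4) holds for large $c$. □

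### 5.1 Proof of Theorem 3.1

It suffices to show that $S$ beats each $B\ne S$ with probability tending to one. If $S\subset B$, both statistics are $o_p(\varepsilon^2)$, and the penalty decides in favour of $S$.

Otherwise $a\ge\varepsilon$. Put $e=\Delta/a$. This function integrates to zero over the coordinates in $S\setminus B$. Hence $\Pi_Be=0$, and $\Pi e=0$ for the matching used in $D_{B,S}$. For that matching, (5.2) gives $\lambda:=\langle e,\mathcal Le\rangle\ge f_-^2$. By Lemma 5.2, $\|e-\Pi_Se\|=o(1)$. Therefore $\|\Pi_S\mathcal Le\|\ge\langle\Pi_Se,\mathcal Le\rangle=\lambda-o(1)$, and Lemma 5.4 gives
$$R(B,S)\ge\{\lambda^2-o_p(1)\}a^2.\tag{5.5}$$

Under full matching, the classes used in $D_{S,B}$ lie inside $S$-cells. Lemma 5.2, (5.2) and Lemma 5.4 then give $R(S,B)=o_p(a^2)$.

Under partial matching, both statistics involve the same $\mathcal L$. Its spectrum on the range of $I-\Pi$ lies in $[\lambda_-,\lambda_+]=[f_-^2,M^2f_-^2]$. On that range $(\mathcal L-\lambda_-)(\lambda_+-\mathcal L)\ge0$, which gives Kantorovich's inequality
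$$\|\mathcal Le\|^2\le(\lambda_-+\lambda_+)\lambda-\lambda_-\lambda_+\le\frac{(\lambda_-+\lambda_+)^2}{4\lambda_-\lambda_+}\lambda^2 .$$
Since $\Pi_Be=0$,
$$\|\Pi_B\mathcal Le\|^2\le\|\mathcal Le-\lambda e\|^2=\|\mathcal Le\|^2-\lambda^2\le\Big(\frac{M^2-1}{2M}\Big)^2\lambda^2 .$$
The last factor in parentheses is less than one exactly when $M<1+\sqrt2$.

In both cases, (5.5) and Lemma 5.4 yield a constant $c_2>0$ such that $R(B,S)-R(S,B)\ge c_2\varepsilon^2$ with probability tending to one. Take $c_1<c_2/s$. □

We turn to the lower bounds. All responses below take the values $\pm2$, with $P(Y=2y\mid X)=\{1+y\theta(X)/2\}/2$ for $y=\pm1$. The next lemma reduces Example 1 to Example 2.

**Lemma 5.5.** *Let $(X,Y)$ have a density $f$ supported on $C$, responses $\pm2$ and regression function $\theta$. There is a univariate stationary series whose autoregression function on $C$ is $\theta$, and whose lag vector has density $f/(d+3/2)$ on $C$. It satisfies Conditions 3 and 4 for $L\ge L_0(d)$. For large $n$, its first $n$ pairs can be generated from $2n$ independent copies of $(X,Y)$ without knowledge of $f$ or $\theta$.*

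*Proof.* From each copy form the string consisting of the $d$ coordinates of $X$ in reverse order, followed by $Y$. With probability $1/2$, append one more entry equal to $2$. Concatenate independent strings and take the stationary version.

The position within the current string is a finite, irreducible and aperiodic Markov chain whose law depends only on $d$. The contents of different strings are independent. This gives Condition 4. A lag vector lies in $C$ exactly when it consists of the first $d$ entries of a string, and the next entry is then $Y$. The mean length of a string is $d+3/2$. □

Now let $(F_0,\theta_0)$ and $(F_1,\theta_1)$ be independent random pairs of functions on $C$. Suppose that, for $\nu=0,1$:

* $K_0^{-1}\le F_\nu\le K_0$ and $|\theta_\nu|\le K_0\varepsilon$, where $\varepsilon\to0$;
* $(F_\nu,-\theta_\nu)$ has the same law as $(F_\nu,\theta_\nu)$;
* for a given symmetric relation of being *linked*, the restrictions of $(F_\nu,\theta_\nu)$ to finite sets with no links between them are mutually independent.

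Let $P_\nu$ be the mixture law of $2n$ pairs which, given the four functions, are independent with design density proportional to $F_0F_1$ and regression function $\theta_\nu$. The product makes the law of the design the same under both hypotheses.

Call a finite set $J\subset C$ *neutral* if
$$E\prod_{x\in J'}F_\nu(x)\{1+y_x\theta_\nu(x)\}\tag{5.6}$$
does not depend on $\nu$, for all $J'\subset J$ and all real $y_x$. Take $\lceil8K_0^4n\rceil$ independent uniform points of $C$ and join the linked ones. Let $b_j$ be the expected number of connected components of size $j$ that are not neutral.

**Lemma 5.6.** *There is a constant $K$, depending on $K_0$, such that $\varepsilon^4\sum_jK^jb_j\to0$ implies that the total variation distance between $P_0$ and $P_1$ tends to zero.*

*Proof.* Retain each uniform point with probability $F_0F_1/(2K_0^2)$, and give each retained point a response. With probability tending to one, at least $2n$ points are retained, and the first $2n$ form the required sample. It thus suffices to compare the laws of all the points together with their marks, a mark being "deleted", $2$ or $-2$.

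Given the points, the marks on different components are independent. On a component $J$ of size $j$, every pattern of marks has probability at least $K^{-j}$. This probability is a linear combination, with bounded coefficients, of at most $3^j$ moments
$$E\prod_{x\in J'}F_0(x)F_1(x)\prod_{x\in J''}\theta_\nu(x),\qquad J''\subset J'\subset J .$$
Such a moment is free of $\nu$ if $J''$ is empty. It vanishes if $\#J''=1$, and otherwise it is at most $K^j\varepsilon^2$ in absolute value. Hence the squared Hellinger distance on $J$ is at most $K^j\varepsilon^4$.

Each moment is the product of $E\prod_{J'}F_{1-\nu}$ and $E\prod_{J'}F_\nu\prod_{J''}\theta_\nu$. If $J$ is neutral, both factors are free of $\nu$, and the distance is zero. The squared Hellinger distance is subadditive over independent components. Taking the expectation over the points completes the proof. □

The next two lemmas give the construction for nonnested lag sets. Put $p=3^{-s}$.

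**Lemma 5.7.** *There are finitely valued random vectors $(U,V,\rho,\eta(\cdot))$ and $(U',V')$, with $\eta(\cdot)$ an affine function on $[0,1]$, and a number $\Lambda>0$, such that the following hold for all $z\in[0,1]$.*

1. *The laws are invariant under $(V,\eta)\mapsto(-V,-\eta)$ and under $V'\mapsto-V'$.*
2. *$U,U'\ge-1/8$, $|V'|\le|U'|$ and $|\eta(z)|\le\rho\le2$.*
3. *$EU=0$, and $(U,V)$ and $(U',V')$ have the same moments up to order three.*
4. *$E\rho=1$, $EU\rho=0$, $EV\eta(z)=z/p$ and $EUV\eta(z)=\Lambda$.*
5. *$EU^2\cdot EV^2\rho=\Lambda\,EV^2$.*

*Proof.* For $w>0$ and real $\tau$, there is a two-point law with mean zero, variance $w$ and third moment $\tau$. Its atoms are the roots of $t^2-(\tau/w)t-w$, so its negative atom tends to zero as $\tau\to\infty$. All variables $U_i$ and $U_i'$ below have laws of this kind, and $\zeta$ is an independent random sign.

Put $\Lambda=2(1+1/p)^2$. Choose $U_0\ge-1/8$ with variance $\Lambda^2$, and set
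$$\sigma=E(1/p+|U_0|/\Lambda)^2\le\Lambda/2 .$$
With probability $1/2$ take
$$U=U_0,\quad V=\zeta\,(1/p+|U_0|/\Lambda),\quad \rho=2,\quad \eta(z)=2(z/p+U_0/\Lambda)/V .$$
Otherwise take $\rho=0$ and $\eta=0$, and let $(U,V)$ be $(U_1,0)$ or $(U_2,\zeta U_2)$, each with overall probability $1/4$. Then (4) holds, $|\eta|\le\rho$, and $EV^2\rho=\sigma$.

Give $U_2$ the variance $w_2=8\Lambda\sigma-2\sigma$, which lies in $(0,4\Lambda^2]$, and give $U_1$ the variance $6\Lambda^2-w_2$. Then $EU^2=2\Lambda^2$ and $EV^2=2\Lambda\sigma<EU^2$. This proves (5). Let $U_1$ and $U_2$ both have third moment $\tau$.

Let $(U',V')$ be $(U_1',0)$ or $(U_2',\zeta U_2')$, each with probability $1/2$. Give $U_2'$ the variance $2EV^2$ and the third moment $2EUV^2$. Give $U_1'$ the variance $2(EU^2-EV^2)$ and the third moment $2(EU^3-EUV^2)$. Property (1) is clear. Moments that are odd in $V$ or $V'$ vanish, so (3) holds.

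The third moments of $U_1'$ and $U_2'$ both equal $\tau/2$ plus a constant, and no variance depends on $\tau$. A large $\tau$ therefore gives (2). □

Choose a $C^\infty$ function $\psi\ge0$, supported in $(-1,1)^s$, with $\sum_{c\in\mathbb Z^s}\psi(\xi-c)^2=1$. Give the sites $c\in\mathbb Z^s$ independent uniform labels. *Keep* a site if its label is the largest among the $3^s$ sites within sup-distance one of it. Each site is kept with probability $p$, and the boxes $c+(-1,1)^s$ of the kept sites are disjoint.

Attach to each site an independent copy of $(U,V,\rho,\eta)$. For $\xi$ in the box of a kept site $c$, put $z=\psi(\xi-c)$ and
$$u(\xi)=U_cz,\qquad m(\xi)=V_cz,\qquad \bar\rho(\xi)=\rho_c,\qquad \bar\eta(\xi)=\eta_c(z).$$
Outside the kept boxes put $u=m=\bar\eta=0$ and $\bar\rho=1$. Construct $u'$ and $m'$ in the same way from independent labels and copies of $(U',V')$.

For $x\in C$ and a length $h>0$, write $\xi=(x_1,\dots,x_s)/h$ and $\xi'=(x_{s+1},\dots,x_{2s})/h$. Define
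$$F_0(x)=\{1+u(\xi)\}\{1+\bar\rho(\xi)u'(\xi')+\bar\eta(\xi)m'(\xi')\},\qquad \theta_0(x)=\frac{\gamma\,m(\xi)}{1+u(\xi)},\tag{5.7}$$
where $\gamma>0$. Let $(F_1,\theta_1)$ be an independent copy with the roles of $\xi$ and $\xi'$ exchanged.

By Lemma 5.7(2), the second factor of $F_0$ is at least $1$ where $u'\ge0$, and at least $1/2$ elsewhere. So $F_\nu$ lies between $7/16$ and a constant depending only on $s$. Changing the signs of all $V,\eta,V'$ fixes $F_\nu$ and changes the sign of $\theta_\nu$.

Two points have a *left link* if their $\xi$-coordinates are at sup-distance less than $4$. A *right link* is defined in the same way with $\xi'$. Points are linked if they have a link of either kind. Each field at a point depends only on the sites at distance less than $2$ from it. Thus the assumptions preceding Lemma 5.6 hold when $\gamma$ is a constant multiple of $\varepsilon$.

**Lemma 5.8.** *For the construction (5.7), a set of at most three points is neutral if all its links are of one kind. A set of three points is also neutral if its only links are a left link between points 1 and 2 and a right link between points 2 and 3.*

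*Proof.* Absorb $\gamma$ into the numbers $y_i$ of (5.6). A subscript $i$ on a field denotes its value at the $i$-th point. Put
$$T_i=1+u_i+y_im_i,\qquad T_i'=1+u_i'+y_im_i' .$$
For $\nu=0$, the $i$-th factor of (5.6) is
$$T_i\,(1+\bar\rho_iu_i'+\bar\eta_im_i').\tag{5.8}$$
By Lemma 5.7,
$$ET_i=1,\qquad ET_i\bar\rho_i=1,\qquad ET_i\bar\eta_i=y_i\sum_cp\,\psi(\xi_i-c)^2/p=y_i.\tag{5.9}$$
Hence the average of (5.8) over the unprimed fields is $T_i'$. Its average over the primed fields is $T_i$.

Suppose that there are no right links. The fields at the different $\xi_i'$ are then independent and can be averaged separately. So (5.6) equals $E\prod\{1+u(\xi_i)+y_im(\xi_i)\}$ for $\nu=0$, and $E\prod\{1+u'(\xi_i)+y_im'(\xi_i)\}$ for $\nu=1$. Given the kept sites, these involve only moments of order at most three. They agree by Lemma 5.7(3). The case of no left links is symmetric.

Now consider the path. Its proper subsets have just been treated. For $\nu=0$, average first over the primed fields at point 1 and the unprimed fields at point 3. Then (5.6) becomes
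$$ET_1T_2+ET_1T_2\bar\rho_2\cdot Eu_2'T_3'+ET_1T_2\bar\eta_2\cdot Em_2'T_3'.\tag{5.10}$$
Write $\sigma_U=EU^2$ and $\sigma_V=EV^2$, and put
$$\Gamma=p\sum_c\psi(\xi_1-c)\psi(\xi_2-c),\qquad \Gamma'=p\sum_c\psi(\xi_2'-c)\psi(\xi_3'-c).$$
Given the kept sites, $T_1-1$ has mean zero. It is conditionally independent of the fields at $\xi_2$ unless $\xi_1$ and $\xi_2$ lie in the same kept box. From (5.9) and Lemma 5.7(1), (3) and (4), we obtain
$$\begin{aligned}
ET_1T_2&=1+\Gamma(\sigma_U+y_1y_2\sigma_V),\\
ET_1T_2\bar\rho_2&=1+\Gamma(EU^2\rho+y_1y_2EV^2\rho),\\
ET_1T_2\bar\eta_2&=y_2+\Gamma\{y_1/p+(y_1+y_2)\Lambda\}.
\end{aligned}$$
Similarly, $Eu_2'T_3'=\Gamma'\sigma_U$ and $Em_2'T_3'=\Gamma'\sigma_Vy_3$. By Lemma 5.7(5), the expression (5.10) therefore equals
$$\begin{aligned}
&1+\Gamma(\sigma_U+\sigma_Vy_1y_2)+\Gamma'(\sigma_U+\sigma_Vy_2y_3)\\
&\quad+\Gamma\Gamma'\big\{\sigma_UEU^2\rho+\Lambda\sigma_V(y_1y_2+y_2y_3)+(\Lambda+1/p)\sigma_Vy_1y_3\big\}.
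\end{aligned}$$
The value for $\nu=1$ is obtained by exchanging $(\Gamma,y_1)$ with $(\Gamma',y_3)$. This leaves the expression unchanged. □

### 5.2 Proof of Theorem 3.2

We use three constructions. In each, $\theta_\nu(x)=\gamma t_\nu(x/h)$, where every derivative of $t_\nu$ is bounded by a nonrandom constant.

Let $j$ be a coordinate on which $\theta_\nu$ is constructed to depend. With probability tending to one, a fixed fraction of $C$ is covered by disjoint boxes on each of which $t_\nu$ agrees with a translate of one of finitely many functions that vary in the $j$-th direction. This follows from Chebyshev's inequality, since the dependence has finite range. Now $e_j^2$ is the squared distance to the functions free of $x_j$. It is at least the sum of the corresponding squared distances over disjoint boxes. Hence $e_j(\theta_\nu)\ge\gamma/K$.

Take $\gamma=K_1\varepsilon$, and take $h$ of order $K_2\gamma^{1/k}$ with $1/h$ an integer, where $K_1$ and $K_2$ are large. Then Condition 1 and the weak-signal bound hold with probability tending to one. In each construction the two hypotheses have different active sets. By Lemma 5.5, it therefore suffices to show that the total variation distance between the two mixtures, for $2n$ independent pairs, tends to zero.

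*The exponent $r_0$.* This is the classical argument; see Ingster and Suslina (2003). Take the uniform design and $\theta_0=0$. Let $\theta_1$ consist of smooth bumps with independent random signs, one in each cube of side $h$ in the first $s$ coordinates. Let $\theta_1'$ be an independent copy of $\theta_1$. The second moment of the likelihood ratio is
$$E(1+\langle\theta_1,\theta_1'\rangle/4)^{2n}\le\{\cosh(Kn\gamma^2h^s)\}^{h^{-s}}\le\exp(Kn^2\gamma^4h^s).$$
This tends to one when $\varepsilon=o(n^{-r_0})$.

*The exponent $r_1$.* We may assume $s>4k+2$, since otherwise $r_1\ge r_0$. Divide the first $s-1$ coordinates into cubes of side $h$, called columns. Divide each column into cells by intervals of length $h$ in $x_s$. Let $\chi(x_1,\dots,x_{s-1})$ and $z(x_s)$ be rescaled smooth bumps with values in $[0,1]$, supported inside the column and the interval, respectively.

Give each column an independent variable $g$, equal to $0,1,-1$ with probabilities $1/2,1/4,1/4$. Give each cell independent random signs $\zeta,\zeta'$. On that cell put
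$$F_\nu=1+Uz,\qquad \theta_\nu=\gamma\chi\,\frac{g+Vz}{1+Uz},$$
where
$$(U,V)=\begin{cases}\tau\zeta\sqrt{3/2-g^2}\;(1,g),&\nu=0,\\[2pt] \tau\,(\zeta,\ g\zeta/2+\zeta'/\sqrt8),&\nu=1.\end{cases}$$
The two pairs $(F_\nu,\theta_\nu)$ are generated independently. For small $\tau>0$, the supremum of $F_0F_1$ is at most $M$ times its infimum. The function $\theta_0=\gamma\chi g$ is free of $x_s$. The function $\theta_1$ varies with $x_s$ in every cell, because $V\ne gU$.

Link the points that lie in the same column. The factors of (5.6) have the form $1+y'g+z(U+y'V)$ with nonrandom $y'$. Given $g$, the vectors $(U,V)$ of different cells are independent and symmetric about zero. So points in distinct cells form a neutral set. For both values of $\nu$,
$$EU^2=\tau^2,\qquad EV^2=EgUV=\tau^2/4,\qquad EUV=EgU^2=EgV^2=0 .$$
It follows that every set of at most three points is neutral as well.

Thus $b_j=0$ for $j\le3$, and $b_j\le Knh\,(Knh^{s-1})^{j-1}$ for $j\ge4$. If $\varepsilon=o(n^{-r_1})$, then $nh^{s-1}\to0$ and
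$$\varepsilon^4\sum_jK^jb_j=O(n^4h^{3s-2}\varepsilon^4)\to0 .$$
Lemma 5.6 completes the proof of part (1).

*The exponent $r_2$.* We may assume $s>4k$, since otherwise $r_2\ge r_0$. Use the construction (5.7), whose active sets are $\{1,\dots,s\}$ and $\{s+1,\dots,2s\}$. The ratio $\sup F_0F_1/\inf F_0F_1$ is bounded by a constant $M^*(s)$.

If $\varepsilon=o(n^{-r_2})$, then $nh^s\to0$. By Lemma 5.8, a component of size at most three that is not neutral contains either a pair with both kinds of link or a triangle with both kinds of link. The coordinates $\xi$ and $\xi'$ of a uniform point are independent, so
$$b_1+b_2+b_3\le K(n^2h^{2s}+n^3h^{3s})\to0 .$$
For $j\ge4$, counting spanning trees gives
$$b_j\le\frac{(Kn)^j}{j!}\,j^{j-2}(Kh^s)^{j-1}\le Kn\,(Knh^s)^{j-1}.$$
Consequently
$$\varepsilon^4\sum_jK^jb_j=O(n^4\varepsilon^{4+3s/k})+o(1)\to0,$$
and Lemma 5.6 proves part (2). □

### 5.3 Proof of Theorem 3.3

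Direct calculation shows that $r_0\le r_2$ if and only if $s\le4k$, and that $r_1>r_2$ always. For $k>1$,
$$r_2'\ge r_2\iff s\le4k+4,\qquad r_1'\ge r_1\iff s\le4k+2,\qquad r_1'>r_2\iff(k-1)s<4k^2 .$$
The last inequality holds whenever $s\le4k+4$. All the assertions now follow from Theorems 3.1 and 3.2. □
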